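# Regret of Self-Play in Finite Markov Games: The Sum of the Action Counts Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regret of self-play in episodic two-player zero-sum Markov games with $S$ states, $A$ and $B$ actions, horizon $H$ and stage-dependent transitions. The minimax lower bound for MDPs gives $\Omega(\sqrt{H^3S(A+B)T})$ after $T$ episodes, whereas the known upper bounds of order $\sqrt T$ grow with the product $AB$. We show that the lower bound has the right dependence on $S$, $A$, $B$ and $T$. An efficient algorithm, which plays two independent Markov policies in each episode, has regret $\widetilde O(\sqrt{H^7S(A+B)T})$ for every $T$. We also derive a PAC guarantee for the policies played during learning. The optimal dependence on $H$ is not determined here.

## 1 Introduction

In a zero-sum Markov game, two players act simultaneously at each of the $H$ stages of an episode. Their actions determine a reward, paid by the second player to the first, and the law of the next state. In self-play, one algorithm chooses the policies of both players without knowing the game. A pair of policies is judged by its *duality gap*, which measures how much a best-responding opponent could gain against each of them.

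The sample complexity counts the episodes needed to return one pair with a small gap. The regret adds up the gaps of all the pairs played. For MDPs, Domingues et al. (2021) prove the lower bounds $\Omega(H^3SA/\varepsilon^2)$ and $\Omega(\sqrt{H^3SAT})$ for these two criteria. Both carry over to games with $A+B$ in place of $A$. A game has $AB$ joint actions in each state, and the basic question is whether a learner must pay for all of them.

**Sample complexity bounds.** For the first criterion it need not. Liu et al. (2021) use $\widetilde O(H^3SAB/\varepsilon^2)$ episodes, but V-learning (Bai et al., 2020; Jin et al., 2021) uses $\widetilde O(H^5S(A+B)/\varepsilon^2)$. Li et al. (2022) obtain the minimax rate with a generative model. The last two methods certify only their final output, and the policies they execute may be highly exploitable. Running V-learning and then committing gives regret of order $T^{2/3}$.

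**Regret bounds.** Bai and Jin (2020) prove a regret bound of $\widetilde O(\sqrt{H^4S^2ABT})$ and leave open the gap between $AB$ and $A+B$. Their algorithm computes Nash equilibria of general-sum matrix games. Xie et al. (2020) avoid this intractable step by correlating the players' actions. Also with correlated actions, Liu et al. (2021) reach $\widetilde O(\sqrt{H^3SABT}+H^3S^2AB)$. To our knowledge, no regret bound of order $\sqrt{(A+B)T}$ was known, even with polynomial losses in $S$ and $H$; arXiv:2612.45316 gives a recent account. Bounds against an arbitrary opponent, such as those of Liu et al. (2026), concern the reward collected and do not control the duality gap.

More is known for matrix games ($H=1$). Fiegel et al. (2025) rule out a gap of order $t^{-1/2}$ at round $t$ for uncoupled players who do not see each other's actions. Two 2026 preprints, cited here from memory, treat observed actions. Hait, Li, Luo and Zhang obtain the rate $t^{-1/2}$, and a follow-up obtains $\sqrt{(A+B)/t}$ by combining adaptive averaging with corrected exponential weights. Our local learner uses that combination, and we claim no novelty for $H=1$.

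**Our contributions.** We prove that the minimax regret of self-play is $\sqrt{S(A+B)T}$, up to logarithms and a polynomial in $H$ (Theorem 6 and Proposition 8). The upper bound holds in the original setting of Bai and Jin, with independent Markov policies, and has no lower-order term.

The difficulty with several stages is as follows. The iterates of a no-regret learner are exploitable, so one has to play their averages. But averages lag behind the iterates, and may not reach the states on which the learner's value bounds depend. A constant loss per stage would become exponential in $H$. We keep averages at all dyadic speeds and play the fast, riskier ones rarely. A change of distribution then shows that the retained samples are exactly a thinned version of those the iterates would have collected.

## 2 Setting and Performance Measures

**Markov game.** Each episode starts at a fixed state $s_1$. At stage $h$ and state $s$, the max-player picks $a\in[A]$ and the min-player picks $b\in[B]$. The learner observes both actions, the reward $r_h(s,a,b)\in[0,1]$ and the next state, drawn from $p_h(\cdot|s,a,b)$. Neither $r$ nor $p$ is known.

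**Policies and values.** A Markov policy assigns a distribution over a player's actions to each pair $(h,s)$. For policies $\mu,\nu$ of the two players, $V^{\mu,\nu}_h(s)$ is the expected reward from stage $h$ onward. Let $V^{\dagger,\nu}_h=\sup_\mu V_h^{\mu,\nu}$ and $V_h^{\mu,\dagger}=\inf_\nu V_h^{\mu,\nu}$, where the responses may depend on the history. The value $V_h^*(s)$ of the game is the value of the matrix $Q^*_h(s,\cdot,\cdot)$, where $Q^*_h=r_h+p_hV^*_{h+1}$. Matrices are extended bilinearly to mixed actions.

**Performance criteria.** In episode $t$, an algorithm selects and plays a pair $(\mu_t,\nu_t)$.

> **Definition 1.** Let $\mathrm{gap}(\mu,\nu)=V_1^{\dagger,\nu}(s_1)-V_1^{\mu,\dagger}(s_1)$. The regret is $\mathcal R_T=\sum_{t=1}^T\mathrm{gap}(\mu_t,\nu_t)$.

> **Definition 2.** The number of $\varepsilon$-mistakes is $\mathcal N_\varepsilon=\sum_{t\ge1}\mathbb 1\{\mathrm{gap}(\mu_t,\nu_t)>\varepsilon\}$.

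Throughout, $C$ denotes an absolute constant that may change between lines. We write
$$\chi^2(x,x')=\sum_a \frac{x(a)^2}{x'(a)}-1=\sum_a x'(a)\Big(\frac{x(a)}{x'(a)}-1\Big)^2.$$

## 3 Upper Bound Recipe

Section 3.1 defines the algorithm. Section 3.2 states the three lemmas on which its analysis rests.

### 3.1 The algorithm

Fix $\delta\in(0,1)$ and assume $T\ge4HS(A+B)$. Set
$$\iota=10\log\frac{2SABHT}{\delta},\qquad\theta=\frac1{32H},\qquad\gamma=\frac1{2T}.$$
Let $\zeta=H2^{-L}$, with the integer $L$ chosen so that
$$\sqrt{H^3S(A+B)/T}\le\zeta<2\sqrt{H^3S(A+B)/T}.$$
Then $1\le L\le\iota$ and $\zeta\ge H/T$. The *levels* are the $L$ elements of $\mathcal L=\{2\zeta,4\zeta,\dots,H\}$.

**Value bounds.** Each pair $(h,s)$ stores bounds $\overline V_h(s)$ and $\underline V_h(s)$, initially $H-h+1$ and $0$. It also stores *reserve strategies* $\hat x,\hat y$ for the two players, initially uniform. Both bounds vanish at stage $H+1$. Write
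$$\overline Q_h=r_h+p_h\overline V_{h+1},\qquad \underline Q_h=r_h+p_h\underline V_{h+1},\qquad d_h=\overline V_h-\underline V_h.$$
We call $d_h(s)$ the *width*, and say that $(h,s)$ is *open* if $d_h(s)>\zeta$. As in the monotone version of V-learning, $\overline V$ only decreases and $\underline V$ only increases.

**Local runs.** Every open pair has a *run* in progress, during which its width $d$ is constant. Its *own level* $\ell^*$ is the smallest level that is at least $d$, so $d\le\ell^*<2d$. The run uses
$$\eta=\frac{\theta d}{32H(A+B)\iota},\qquad R=\frac{H\iota}{\eta},\qquad w_\ell=\frac{H^2(A+B)}{d\,\ell}\ge1\quad(\ell\in\mathcal L).$$
It maintains iterates $x_i,y_i$, with $x_1,y_1$ uniform. It also maintains averages for each level, starting from $x_0^\ell=(1-\gamma)\hat x+\gamma/A$ and $y_0^\ell=(1-\gamma)\hat y+\gamma/B$.

Round $i$ is prepared by setting, for every $\ell\in\mathcal L$,
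$$x_i^\ell=\frac{w_\ell x_{i-1}^\ell+\alpha_ix_i}{w_\ell+\alpha_i},\qquad y_i^\ell=\frac{w_\ell y_{i-1}^\ell+\alpha_iy_i}{w_\ell+\alpha_i},\qquad \chi_i^\ell=\chi^2(x_i,x_i^\ell)+\chi^2(y_i,y_i^\ell).\tag{1}$$
Here $\alpha_i$ is the largest element of $\{1,\frac12,\frac14,\dots\}$ for which these formulas give $\alpha_i(1+\chi_i^{\ell^*})\le2$.

The round is completed when the run receives a sample: actions $(a_i,b_i)\sim x_i^{\ell^*}\otimes y_i^{\ell^*}$, the reward $r$ and the next state $s'$. The max-player forms a loss estimate and a penalty,
$$X_i(a)=\frac{\mathbb 1\{a=a_i\}\,y_i(b_i)}{x_i^{\ell^*}(a_i)\,y_i^{\ell^*}(b_i)}\Big(1-\frac{r+\overline V_{h+1}(s')}H\Big),\qquad f_i(a)=\frac1{8\iota}\sum_{\ell\in\mathcal L}\Big(1-\frac{x_{i-1}^\ell(a)}{x_i^\ell(a)}\Big),$$
and updates
$$\tilde x_i(a)=\frac{x_i(a)e^{-f_i(a)}}{1+\eta\alpha_iX_i(a)},\qquad Z_i=\sum_a\tilde x_i(a),\qquad x_{i+1}=(1-\gamma)\frac{\tilde x_i}{Z_i}+\fr{\gamma}{A}.$$
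The min-player does the same with the roles exchanged and the loss $(r+\underline V_{h+1}(s'))/H$. Call its normalizer $Z_i'$. The denominator in $\tilde x_i$ is a form of implicit exploration (Neu, 2015), and the mixing is fixed share (Herbster and Warmuth, 1998).

Define the *scores* and their running balance by
$$\overline u_i=H\alpha_i+\frac H\eta\log Z_i,\qquad \underline u_i=-\frac H\eta\log Z_i',\qquad W_i=\sum_{j\le i}(\overline u_j-\underline u_j-\alpha_jd).$$
The run ends at the first $i$ with $|W_i|\ge7R$. If $W_i\le-7R$, it is *successful*, and we compute
$$\overline U=\frac{\sum_{j\le i}\overline u_j+3R}{\sum_{j\le i}\alpha_j},\qquad \underline U=\frac{\sum_{j\le i}\underline u_j-3R}{\sum_{j\le i}\alpha_j}.$$

- If $\overline U<\overline V_h(s)$, set $\overline V_h(s)=\max(\overline U,0)$ and $\hat y=\sum_j\alpha_jy_j/\sum_j\alpha_j$.
- If $\underline U>\underline V_h(s)$, set $\underline V_h(s)=\min(\underline U,H-h+1)$ and $\hat x=\sum_j\alpha_jx_j/\sum_j\alpha_j$.

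When a run ends, successfully or not, a new one starts if the pair is still open.

**Policies played.** In episode $t$, draw $\ell_t$ equal to $\ell\in\mathcal L$ with probability $\zeta/\ell$, and equal to $0$ otherwise. Then play $\pi^{\ell_t}$, where
$$\pi_h^\ell(\cdot,\cdot|s)=\begin{cases}x_i^\ell\otimes y_i^\ell&\text{if $(h,s)$ is open and }\theta d_h(s)\le\ell,\\ \hat x\otimes\hat y&\text{otherwise,}\end{cases}$$
and $i$ is the round currently prepared at $(h,s)$. Each $\pi^\ell$ is a pair of independent Markov policies.

**Samples retained.** At an open pair, define the sub-probability
$$\varphi_h(a,b|s)=(1-\theta)\,\alpha_i\,x_i(a)\,y_i(b).$$
At stage $h$ of the episode, draw a *mark* $\xi_h$ uniformly in $[0,\pi_h^{\ell_t}(a_h,b_h|s_h)]$. Its *toll* is
$$c_h=\max\big(\{0\}\cup\{\ell\in\mathcal L:\xi_h>\pi_h^\ell(a_h,b_h|s_h)\}\big).$$
Thus $c_h$ is the largest level at which this marked action could not have occurred. The trajectory is *alive at stage $h$* if
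$$\xi_k\le\varphi_k(a_k,b_k|s_k)\ \text{ for all }k<h,\qquad d_k(s_k)>\max(\zeta,c_1,\dots,c_{k-1})\ \text{ for all }k\le h.$$
The run at $(h,s_h)$ receives the sample of stage $h$ if and only if the trajectory is alive at $h$ and $\ell_t$ is the run's own level. This is decided before $(a_h,b_h)$ is drawn, so the sample has the required law.

All updates are applied at the end of the episode. An episode takes $O(H(A+B)\iota)$ operations.

### 3.2 Local and change of distribution tools

In a run at $(h,s)$, let $\overline Q_j$ and $\underline Q_j$ be the matrices $\overline Q_h(s,\cdot,\cdot)$ and $\underline Q_h(s,\cdot,\cdot)$ during the episode that completes round $j$. Let
$$\Pi_j=\alpha_j\sum_{\ell\in\mathcal L}\ell\,\chi_j^\ell,$$
which measures how far the averages lag behind the iterates.

**Lemma 3 (proof in Appendix A).** *With probability at least $1-\delta/2$, in every run, for every interval $I$ of completed rounds and all $a,b$,*
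$$\sum_{j\in I}\alpha_j\overline Q_j(a,y_j)\le\sum_{j\in I}\overline u_j+3R,\qquad \sum_{j\in I}\alpha_j\underline Q_j(x_j,b)\ge\sum_{j\in I}\underline u_j-3R,\tag{2}$$
$$\sum_{j\in I}(\overline u_j-\underline u_j)\le\sum_{j\in I}\Big[\alpha_j(\overline Q_j-\underline Q_j)(x_j,y_j)+\theta d-\frac2\theta\Pi_j\Big]+3R.\tag{3}$$

The negative term in (3) will pay for the tolls. Regard the toll at an open pair as a function of $(a,b,\xi)$, and let
$$\tau_h(s)=\sum_{a,b}\int_0^{\varphi_h(a,b|s)}c_h\,\mathrm d\xi .$$

**Lemma 4 (proof in Appendix B).** *In round $i$ of a run at $(h,s)$,*
$$1-\alpha_i\le\alpha_i\chi_i^{\ell^*},\qquad \tau_h(s)\le\theta d+\frac{\Pi_i}{2\theta},\qquad |W_i-W_{i-1}|\le2R.$$

Given the past, define the *virtual trajectory* of episode $t$ as follows. It starts at $s_1$. When it is alive at $(h,s)$, it draws $(a,b,\xi)$ with density $\mathbb 1\{0\le\xi\le\varphi_h(a,b|s)\}$ and moves according to $p_h$. With the remaining probability it stops. Let $\omega_{t,h}(s)$ be the probability that it is alive at stage $h$ in state $s$.

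**Lemma 5.** *Given the past, the run at an open pair $(h,s)$ receives a sample in episode $t$ with probability $(\zeta/\ell^*)\,\omega_{t,h}(s)$.*

**Proof.** The event $\ell_t=\ell^*$ has probability $\zeta/\ell^*$. On this event, the real marked action at stage $k$ has density $\mathbb 1\{0\le\xi\le\pi_k^{\ell^*}(a,b|s_k)\}$.

Consider a marked path that is alive at $(h,s)$. Its tolls before stage $h$ are smaller than $d_h(s)\le\ell^*$. Hence all its marks lie below both $\varphi_k$ and $\pi_k^{\ell^*}$. Its density in either process is therefore $\prod_{k<h}p_k(s_{k+1}|s_k,a_k,b_k)$. Integrating over these paths proves the claim. ∎

## 4 Regret Upper Bound

> **Theorem 6.** For all $S,A,B,H,T$ and $\delta\in(0,1)$, there is an algorithm that plays two independent Markov policies in each episode and satisfies, in every zero-sum Markov game, with probability at least $1-\delta$,
> $$\mathcal R_T\le C\sqrt{H^7S(A+B)T}\,\log^3\frac{2SABHT}{\delta}.$$

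If the draw of $\ell_t$ is regarded as part of the policies, the guarantee holds in every episode. The following corollary is proved in Appendix C.

> **Corollary 7.** There is an algorithm, which is not given $T$ and plays mixtures of Markov policies, such that with probability at least $1-\delta$, for all $t\ge1$,
> $$\mathrm{gap}(\mu_t,\nu_t)\le C\sqrt{\frac{H^7S(A+B)}t}\,\log^3\frac{2SABHt}\delta.$$
> In particular, $\mathcal N_\varepsilon=\widetilde O(H^7S(A+B)/\varepsilon^2)$ simultaneously for all $\varepsilon>0$.

**Proof of Theorem 6.** If $T<4HS(A+B)$, the bound follows from $\mathcal R_T\le HT$. Otherwise we run the algorithm of Section 3.1 and work on the event of Lemma 3.

**Validity of the value bounds.** At all times, for every $(h,s)$,
$$\max_a\overline Q_h(s,a,\hat y)\le\overline V_h(s),\qquad \min_b\underline Q_h(s,\hat x,b)\ge\underline V_h(s).\tag{4}$$
This is true initially, and by (2) it is true after an update at $(h,s)$. Updates at other pairs preserve it, because $\overline Q$ only decreases and $\underline Q$ only increases. Inequality (2) also shows that the clipping of $\overline U$ and $\underline U$ is never active. Backward induction on (4) gives $\underline V\le V^*\le\overline V$, and hence $\underline Q\le Q^*\le\overline Q$.

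**Gap of the policy $\pi^\ell$.** Consider an open pair with $\theta d\le\ell$ and prepared round $i$. Let $\overline Q,\underline Q$ be its current matrices. Fix $a,b$ and put
$$e_j=\alpha_j\big[\overline Q(a,y_j)-\underline Q(x_j,b)-d\big].$$
For $j<i$ we have $\overline Q\le\overline Q_j$, $\underline Q\ge\underline Q_j$ and $|W_j|<7R$. Also $e_i\le H\le R$. So (2) gives, for every $k\le i$,
$$\sum_{j=k}^ie_j\le W_{i-1}-W_{k-1}+6R+R\le21R.$$

By (1), $y_i^\ell$ is a convex combination of $y_0^\ell,y_1,\dots,y_i$. The weight of $y_j$ is $\alpha_j\kappa_j$, where
$$\kappa_j=\frac1{w_\ell}\prod_{k=j}^i\frac{w_\ell}{w_\ell+\alpha_k}.$$
The same weights apply to $x_i^\ell$. Since $0\le\kappa_1\le\dots\le\kappa_i\le1/w_\ell$, summation by parts gives
$$\sum_{j\le i}\kappa_je_j\le\frac{21R}{w_\ell}=\frac{672\,\iota^2\ell}\theta.$$
For the initial strategies, (4) gives $\overline Q(a,y_0^\ell)-\underline Q(x_0^\ell,b)-d\le2\gamma H\le d$. Therefore
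$$\max_a\overline Q(a,y_i^\ell)-\min_b\underline Q(x_i^\ell,b)\le2d+\frac{672\,\iota^2\ell}\theta\le\sigma_\ell,\qquad\sigma_\ell:=\frac{674\,\iota^2\ell}\theta.$$

Now $\min_b\underline Q(x_i^\ell,b)\le V_h^*(s)\le\overline V_h(s)$, so $\max_a\overline Q(a,y_i^\ell)\le\overline V_h(s)+\sigma_\ell$. By (4), the same inequality holds wherever $\pi^\ell$ plays the reserve strategy. Writing $\pi^\ell=(\mu,\nu)$, backward induction gives $V_1^{\dagger,\nu}\le\overline V_1+H\sigma_\ell$. The argument for $\mu$ is symmetric, so for every $\ell\in\mathcal L\cup\{0\}$,
$$\mathrm{gap}(\pi^\ell)\le d_1(s_1)+CH^2\iota^2\ell.\tag{5}$$
It remains to bound the sum over episodes of $d_1(s_1)$.

**Progress at one state.** At an open pair, let
$$m_h(s)=\sum_{a,b}\varphi_h(a,b|s)\,(p_hd_{h+1})(s,a,b).$$
Let $m_j,\tau_j$ be the values of $m_h(s),\tau_h(s)$ during the episode that completes round $j$. Thus $m_j=(1-\theta)\alpha_j(\overline Q_j-\underline Q_j)(x_j,y_j)$.

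Consider a run that completes $i$ rounds in total. Lemma 4 and $d\le\ell^*$ give $(1-\alpha_j)d\le\Pi_j$. Hence (3) implies
$$\sum_{j\le i}\Big[(1-\theta)d+\Big(\frac2\theta-1\Big)\Pi_j-\frac{m_j}{1-\theta}\Big]\le3R-W_i.$$
Multiply by $1-\theta$, and use $(1-\theta)(2-\theta)\ge3/2$ together with $\Pi_j/(2\theta)\ge\tau_j-\theta d$ from Lemma 4. This gives
$$\sum_{j\le i}\big[(1-6\theta)d+3\tau_j-m_j\big]\le(3R-W_i)_+-\theta d\,i.\tag{6}$$

By Lemma 4, $W_i\ge-9R$, so the right side of (6) is at most $12R$. It is nonpositive if the run ends with $W_i\ge7R$, and also if $i\ge12R/(\theta d)$.

Every other run is either the last one at $(h,s)$, or is successful with $i<12R/(\theta d)$. In the second case the new width is at most
$$\overline U-\underline U=d+\frac{W_i+6R}{\sum_{j\le i}\alpha_j}\le d-\frac Ri\le\Big(1-\frac\theta{12}\Big)d.$$
Runs start with widths in $(\zeta,H]$. Hence at most $2+12\iota/\theta$ runs at $(h,s)$ have a positive right side in (6).

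Multiply (6) by $\ell^*/\zeta\le2d/\zeta$ and note that $Rd=32H^2(A+B)\iota^2/\theta$. Summing over all runs and states at stage $h$,
$$\sum_{\substack{\text{samples received}\\\text{at stage }h}}\frac{\ell^*}\zeta\big[(1-6\theta)d+3\tau-m\big]\le\frac{CH^4S(A+B)\iota^3}\zeta.\tag{7}$$

**Change of distribution.** A superscript $t$ denotes the value during episode $t$. Define
$$G_h=\sum_{t,s}\omega_{t,h}(s)\,d_h^t(s),\qquad Y_h=\sum_{t,s}\omega_{t,h}(s)\,\tau_h^t(s),\qquad M_h=\sum_{t,s}\omega_{t,h}(s)\,m_h^t(s).$$
Split the left side of (7) into the terms in $(1-6\theta)d+3\tau$ and the terms in $m$. Each episode contributes a number in $[0,4H^2/\zeta]$ to each of the two sums. By Lemma 5, the conditional expectations of these contributions add up to $(1-6\theta)G_h+3Y_h$ and to $M_h$, respectively.

Lemma 9 in Appendix D then gives, for all $h$ and outside an event of probability $2He^{-\iota}$,
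$$(1-6\theta)G_h+3Y_h\le(1+\theta)^2M_h+K,\qquad K:=\frac{CH^4S(A+B)\iota^3}{\zeta}.$$
Dividing by $(1+\theta)^2$,
$$(1-8\theta)G_h+2Y_h\le M_h+K.\tag{8}$$

**Summing along virtual trajectories.** The quantity $M_h$ is the sum over episodes of the expected width at stage $h+1$, restricted to virtual trajectories that are alive at $h$ and do not stop there. Hence $M_h=G_{h+1}+\Delta_h$, where $G_{H+1}=0$ and $\Delta_h\ge0$ comes from the trajectories that are no longer alive at $h+1$.

A trajectory ceases to be alive at most once. When this happens at stage $h+1$, the width there is at most $\zeta+c_1+\dots+c_h$. With $Y=\sum_hY_h$, this gives
$$\sum_h\Delta_h\le T\zeta+Y.$$
Let $G=\max_hG_h$ and recall that $8\theta H=1/4$. Summing (8) from stage $k$ to stage $H$,
$$G_k+2\sum_{h\ge k}Y_h\le\frac G4+HK+T\zeta+Y.$$
Taking $k=1$ gives $Y\le G/4+HK+T\zeta$. Substituting this bound and maximizing over $k$ gives $G\le4HK+4T\zeta$. A trajectory is alive at stage 1 whenever $d_1(s_1)>\zeta$, so
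$$\sum_{t=1}^Td_1^t(s_1)\le G_1+T\zeta\le\frac{CH^5S(A+B)\iota^3}\zeta+5T\zeta.\tag{9}$$

**Substituting $\zeta$.** We have $\mathbb E[\ell_t]=L\zeta\le\iota\zeta$ and $\ell_t\le H\le T\zeta$. By Lemma 9, $\sum_t\ell_t\le3\iota T\zeta$ outside an event of probability $e^{-\iota}$. With (5) and (9),
$$\mathcal R_T\le C\iota^3\Big(\frac{H^5S(A+B)}\zeta+H^2T\zeta\Big)\le C\iota^3\sqrt{H^7S(A+B)T}.$$
The total failure probability is at most $\delta/2+(2H+1)e^{-\iota}\le\delta$. ∎

## 5 Regret Lower Bound

We use the following result of Domingues et al. (2021, Appendix D). Suppose $S\ge11$, $N\ge4$, $H\ge6$, $S\le N^{H/3-2}$ and $T\ge HSN$. Then every algorithm has expected regret at least $c\sqrt{H^3SNT}$ in some MDP with $S$ states and $N$ actions, where $c>0$ is absolute. Its transfer to games is the standard reduction, as in Bai and Jin (2020).

> **Proposition 8.** Under these conditions with $N=\max(A,B)$, every self-play algorithm has $\mathbb E[\mathcal R_T]\ge c\sqrt{H^3S(A+B)T/2}$ in some zero-sum Markov game.

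**Proof.** Let the player with $N$ actions control the MDP, and let the other player's actions have no effect. If the controlling player is the min-player, replace $r$ by $1-r$. The gap of a pair is then the suboptimality of the controlling player's policy in the MDP. Finally, $N\ge(A+B)/2$. ∎

## 6 Discussion

Theorem 6 with $\delta=1/T$ and Proposition 8 agree in $S$, $A$, $B$ and $T$, up to logarithms. In zero-sum games, therefore, the number of joint actions need not appear in the regret, just as it need not appear in the sample complexity. Neither correlation between the players' actions nor a general-sum equilibrium solver is required.

The two bounds differ by a factor $H^2$, and the leading term of Liu et al. (2021) remains smaller than ours when $\min(A,B)$ is below about $H^4$. Our proof loses in two places. Lemma 3 uses the range of the values rather than their variance. Inequality (5) pays $H^2\ell$ for an episode of level $\ell$, because the averages must follow the iterates to within about $1/H$ at every stage. The optimal power of $H$ is left open.

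## References

- Y. Bai and C. Jin. Provable self-play algorithms for competitive reinforcement learning. ICML, 2020.
- Y. Bai, C. Jin and T. Yu. Near-optimal reinforcement learning with self-play. NeurIPS, 2020.
- O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
- C. Fiegel, P. Ménard, T. Kozuno, M. Valko and V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. ICML, 2025.
- S. Hait, P. Li, H. Luo and M. Zhang. Preprint on last-iterate convergence with bandit feedback and opponent actions, 2026.
- M. Herbster and M. Warmuth. Tracking the best expert. Machine Learning, 1998.
- C. Jin, Q. Liu, Y. Wang and T. Yu. V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.
- G. Li, Y. Chi, Y. Wei and Y. Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. arXiv:2208.10458, 2022.
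- J. Liu, H. Luo, L. Ratliff and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
- Q. Liu, T. Yu, Y. Bai and C. Jin. A sharp analysis of model-based reinforcement learning with self-play. ICML, 2021.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
- Q. Xie, Y. Chen, Z. Wang and Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. COLT, 2020.
- Nearly minimax optimal reinforcement learning for two-player zero-sum linear Markov games. arXiv:2612.45316.

## Appendix A. Local Regret: Proof of Lemma 3

We treat the max-player; the min-player is symmetric. Put $k_i^\ell(a)=x_i(a)/x_i^\ell(a)$. All coordinates of $x_i$ and $x_i^\ell$ are at least $1/(2AT)$.

**The penalty.** By (1), $\alpha_ik_i^\ell\le w_\ell+\alpha_i\le2w_\ell$, and
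$$\frac{\alpha_i(k_i^\ell-1)}{w_\ell}=1-\frac{x_{i-1}^\ell}{x_i^\ell}\le\log\frac{x_i^\ell}{x_{i-1}^\ell}.$$
The middle expression lies in $[-1,1]$, so $|f_i|\le1/8$. Telescoping over an interval $I$ gives
$$\sum_{i\in I}f_i(a)\le\iota,\qquad\sum_{i\in I}\alpha_ik_i^\ell(a)\le|I|+w_\ell\iota.\tag{10}$$
The same identity, with Cauchy–Schwarz over the $L\le\iota$ levels, gives
$$\langle x_i,f_i\rangle=\sum_\ell\frac{\alpha_i\chi^2(x_i,x_i^\ell)}{8\iota w_\ell},$$
$$\langle x_i,f_i^2\rangle\le\sum_\ell\frac{\alpha_i^2\big\langle x_i^\ell,\,k_i^\ell(k_i^\ell-1)^2\big\rangle}{64\iota w_\ell^2}\le\sum_\ell\frac{\alpha_i\chi^2(x_i,x_i^\ell)}{32\iota w_\ell}.$$
Since $H/(16\iota\eta w_\ell)=2\ell/\theta$,
$$\frac H\eta\langle x_i,f_i-2f_i^2\rangle\ge\frac2\theta\,\alpha_i\sum_\ell\ell\,\chi^2(x_i,x_i^\ell).\tag{11}$$

**Moments.** Let $\mathbb E_i$ be the expectation given everything that precedes the draw of $(a_i,b_i)$. Losses lie in $[0,1]$, so
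$$\mathbb E_iX_i(a)=1-\frac{\overline Q_i(a,y_i)}H,$$
$$\alpha_i^2\,\mathbb E_i\langle x_i,X_i^2\rangle\le\alpha_i^2\big(1+\chi^2(y_i,y_i^{\ell^*})\big)\sum_ak_i^{\ell^*}(a)\le2\alpha_i\sum_ak_i^{\ell^*}(a).$$
The last step uses the definition of $\alpha_i$.

**Proof of (2).** Multiply the updates of coordinate $a$ over $I$, dropping the term $\gamma/A$. Since $(1-\gamma)^T\ge1/2$,
$$-\sum_{i\in I}\log Z_i\le\log(4AT)+\sum_{i\in I}f_i(a)+\sum_{i\in I}\log\big(1+\eta\alpha_iX_i(a)\big).$$
The first two terms on the right are each at most $\iota$. By Lemma 9, the third is at most
$$\eta\sum_{i\in I}\alpha_i\Big(1-\frac{\overline Q_i(a,y_i)}H\Big)+\iota.$$
Multiplying by $H/\eta$ and rearranging gives the first inequality of (2). The second is the same computation for the min-player.

**Proof of (3).** For $|f|\le1$ and $z\ge0$,
$$\frac{e^{-f}}{1+z}\le1-f+f^2-\frac{(1-f)z}{1+z}\le1-f-z+2f^2+2z^2.$$
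Consequently,
$$\mathbb E_iZ_i-1\le-\langle x_i,f_i-2f_i^2\rangle-\eta\alpha_i\Big(1-\frac{\overline Q_i(x_i,y_i)}H\Big)+4\eta^2\alpha_i\sum_ak_i^{\ell^*}(a).$$
Apply Lemma 9 to $Z_i$, and then (10) and (11):
$$\sum_{i\in I}\overline u_i\le\sum_{i\in I}\alpha_i\Big[\overline Q_i(x_i,y_i)-\frac2\theta\sum_\ell\ell\,\chi^2(x_i,x_i^\ell)\Big]+4H\eta A\big(|I|+w_{\ell^*}\iota\big)+R.$$
Add the corresponding upper bound on $-\sum_{i\in I}\underline u_i$. Inequality (3) follows, because
$$4H\eta(A+B)\big(|I|+w_{\ell^*}\iota\big)\le\theta d\,|I|+\theta d\,w_{\ell^*}\le\theta d\,|I|+R.$$

**Union bound.** Lemma 9 is uniform in the right endpoint of $I$. We apply it to the successive samples received at $(h,s)$, from each of the at most $T$ starting indices. This makes at most $HST(A+B+2)$ applications, and $HST(A+B+2)e^{-\iota}\le\delta/2$. ∎

## Appendix B. Steps and Tolls: Proof of Lemma 4

**Step size.** Let $\chi(\alpha)$ be the value of $\chi_i^{\ell^*}$ when (1) is evaluated at $\alpha$. It is at most $2T(A+B)$, so $\alpha_i$ exists.

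As $\alpha$ grows, each average moves along a segment towards the iterate. The function $\chi^2(x,\cdot)$ is convex and minimal at $x$, so $\chi$ is nonincreasing. If $\alpha_i<1$, its maximality gives
$$2<2\alpha_i\big(1+\chi(2\alpha_i)\big)\le2\alpha_i\big(1+\chi(\alpha_i)\big).$$
Thus $\alpha_i(1+\chi_i^{\ell^*})\ge1$, which also holds if $\alpha_i=1$.

**Toll.** Drop the index $i$. Levels below $\theta d$ contribute at most $\theta d$ to the toll. At the other levels, $\pi_h^\ell(\cdot,\cdot|s)=x^\ell\otimes y^\ell$. Since $\alpha\le1$,
$$\tau_h(s)\le\theta d+\alpha\sum_\ell\ell\sum_{a,b}\big((1-\theta)x(a)y(b)-x^\ell(a)y^\ell(b)\big)_+.$$
Using $1-\theta\le(1-\theta/2)^2$, the sum over $a,b$ is at most
$$\sum_a\big((1-\tfrac\theta2)x(a)-x^\ell(a)\big)_++\sum_b\big((1-\tfrac\theta2)y(b)-y^\ell(b)\big)_+.$$
For $k\ge0$,
$$\big((1-\tfrac\theta2)k-1\big)_+\le\big(k-1-\tfrac\theta2\big)_+\le\frac{(k-1)^2}{2\theta}.$$
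Taking $k=x(a)/x^\ell(a)$ and $k=y(b)/y^\ell(b)$ bounds the sum over $a,b$ by $\chi^\ell/(2\theta)$.

**Increments.** We have $\eta\alpha_iX_i\le4ABT^2$ and $|f_i|\le1/8$. Hence $|\log Z_i|\le\iota/2$, and likewise for $Z_i'$. It follows that
$$|W_i-W_{i-1}|=\Big|\alpha_i(H-d)+\frac H\eta\log(Z_iZ_i')\Big|\le H+R\le2R.\qquad∎$$

## Appendix C. PAC Bound: Proof of Corollary 7

Run the algorithm in epochs $j=1,2,\dots$ of length $T_j=2^j$, with confidence parameter $\delta2^{-j}$. Each epoch inherits the value bounds and reserve strategies of the previous one, and starts new runs. While $T_j<4HS(A+B)$, play the reserve strategies.

The proof of Theorem 6 uses the initialization only through (4) and the range $[0,H-h+1]$ of the bounds. It therefore applies to all epochs at once, with probability at least $1-\delta$.

In each episode, let $(\mu_t,\nu_t)$ be the mixture of the pairs $\pi^\ell$ under the law of $\ell_t$. A best-response value is a supremum or infimum of functions that are linear in the mixing weights. So the gap of the mixture is at most the average gap. For an episode $t$ of epoch $j$, (5) gives
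$$\mathrm{gap}(\mu_t,\nu_t)\le d_1^t(s_1)+CH^2\iota_j^3\zeta_j.$$
Widths never increase, so $d_1^t(s_1)$ is at most its average over epoch $j-1$, which is bounded by (9). Since $t<4T_{j-1}$, both terms have the claimed size. If $T_{j-1}<4HS(A+B)$, the claim follows instead from $\mathrm{gap}\le H$. Solving the resulting inequality for $t$ bounds $\mathcal N_\varepsilon$. ∎

## Appendix D. Technical Lemma

**Lemma 9.** *Let $Z_i>0$ and $X_i\in[0,b]$ be adapted to a filtration, let $\mathbb E_i$ be the expectation given the past, and let $\lambda\in(0,1]$. Each of the following holds for all $n$ with probability at least $1-e^{-\iota}$:*
$$\sum_{i\le n}\log Z_i\le\sum_{i\le n}(\mathbb E_iZ_i-1)+\iota,$$
$$\sum_{i\le n}X_i\le(1+\lambda)\sum_{i\le n}\mathbb E_iX_i+\frac{b\iota}\lambda,\qquad\sum_{i\le n}\mathbb E_iX_i\le(1+\lambda)\sum_{i\le n}X_i+\frac{2b\iota}\lambda.$$

**Proof.** Since $ze^{1-z}\le1$, the product $\prod_{i\le n}Z_ie^{1-\mathbb E_iZ_i}$ is a nonnegative supermartingale. Ville's inequality gives the first claim.

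For the other two, take $Z_i=e^{\pm\lambda X_i/b}$. By convexity, $Z_i-1\le(e^{\pm\lambda}-1)X_i/b$. Conclude with $e^\lambda-1\le\lambda(1+\lambda)$ and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. ∎
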